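# Reconstructing a Hamiltonian Cycle by Queries of Bounded Size: the Exact Constant for Pairs and Improved Bounds for Larger Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown Hamiltonian cycle of $K_n$ is to be found by a deterministic adaptive algorithm. A query is a set of at most $k$ vertices, where $k\ge2$ is fixed. The answer tells whether the set contains an edge of the cycle, or how many it contains. Grebinski and Kucherov placed the worst-case number of queries asymptotically between $1/2$ and $1$ times $n^2/(k(k-1))$. We improve both constants for every fixed $k$. For $k=2$ we prove that the complexity is $(3/10+o(1))n^2$. For general $k$ we replace the two constants by $3/5$ and $4/5$, and give a second lower bound whose constant tends to $2/3$ as $k$ grows. The exact constant for $k\ge3$ remains open.

**Keywords:** graph reconstruction, combinatorial group testing, Hamiltonian cycle, adversary arguments.

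## 1 Introduction

### 1.1 Biological Motivation

The multiplex PCR method of [14] orders the contigs of a circular genome by pooling their primers. A reaction yields a product when its pool contains primers from two neighboring contigs. Grebinski and Kucherov [9] modeled this method as a search for a hidden Hamiltonian cycle. Large pools are unreliable, so they singled out queries of bounded size as the most realistic case. Their upper and lower bounds for that case differ by a factor of two. This paper is about that factor.

### 1.2 Mathematical Formulation

A Hamiltonian cycle is hidden in the complete graph on $V=\{1,\dots,n\}$. We use two models from [9].

**$k$-vertex model.** A query is a set of at most $k$ vertices. The answer says whether it contains both ends of some edge of the cycle.

**Quantitative $k$-vertex model.** The queries are the same, and the answer is the number of such edges.

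For $k=2$ the models coincide, and a query tests one pair. All algorithms are deterministic and adaptive, and all answers are correct. We write $Q_k(n)$ for the least worst-case number of queries. Every bound stated for $Q_k(n)$ holds in both models, with $k$ fixed and $n\to\infty$.

### 1.3 Summary of the Results

The lower bound $Q_2(n)\ge n^2/4-n/2-1$ appears in [1, Exercise 3.5.5]. It corresponds to Sheehan's bound on the number of edges of a uniquely Hamiltonian graph [13]. Grebinski and Kucherov extended it to all $k$ and gave an algorithm that covers every pair by a query. They obtained

$$\Big(\frac12-o(1)\Big)\frac{n^2}{k(k-1)}\le Q_k(n)\le(1+o(1))\frac{n^2}{k(k-1)}.$$

The upper bound is their Theorem 5, whose statement abbreviates the denominator to $k^2$. They pointed out that the gap was open even for $k=2$.

For yes/no queries of unrestricted size, later work reached $(1+o(1))n\log_2n$ queries for Hamiltonian cycles [7] and treated matchings [2] and general graphs [3]; see also the survey [6]. Pair queries for bipartite matchings and half graphs are studied in [12]. We know of no earlier improvement of either constant displayed above.

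We prove (Theorem 2) that

$$Q_2(n)=\Big(\frac3{10}+o(1)\Big)n^2,$$

and (Theorem 3) that for every fixed $k\ge2$,

$$\max\Big\{\frac{3}{5k(k-1)},\ \frac1{6\lfloor k^2/4\rfloor}\Big\}-o(1)\ \le\ \frac{Q_k(n)}{n^2}\ \le\ \frac1{k(k-1)+\lfloor k^2/4\rfloor}+o(1).$$

| $k$ | lower bound in [9] | new lower bound | new upper bound | upper bound in [9] |
|---|---|---|---|---|
| $2$ | $1/2$ | $3/5$ | $3/5$ | $1$ |
| $3$ | $1/2$ | $3/5$ | $3/4$ | $1$ |
| $16$ | $1/2$ | $5/8$ | $15/19$ | $1$ |
| limit as $k\to\infty$ | $1/2$ | $2/3$ | $4/5$ | $1$ |

Figure 1: Leading constants, in units of $n^2/(k(k-1))$

Section 2 gives the algorithm for pairs. Section 3, the main part of the paper, gives the matching lower bound. Section 4 treats general $k$. Two lemmas are proved in the appendices.

## 2 2-vertex Model: the Algorithm

Call a vertex *fresh* if none of its two cycle edges has been found, and *half* if exactly one has. The algorithm tests fresh vertices against each other first. If a fresh vertex has two fresh neighbors, it is then never tested against a half vertex.

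```
FRESH-FIRST(n)
1  while there is a fresh vertex v
2      test v against the other fresh vertices and then against the
         half vertices, stopping as soon as two neighbors are found
3  while there is a half vertex v
4      test v against the other half vertices until its second
         neighbor is found
```

Both ends of an undiscovered edge are fresh or half, so the algorithm finds the whole cycle.

Let $f$ and $h$ be the current numbers of fresh and half vertices. Put $m=f+h$ and $d=f-h$, write $x_+=\max(x,0)$, and define

$$\Phi=\frac{m^2}{4}+\frac{d_+^2}{20}.$$

An execution of line 2 or line 4 has one of four outcomes.

| outcome | queries, at most | new $(m,d)$ | decrease of $\Phi$, at least |
|---|---|---|---|
| two fresh neighbors | $f$ | $(m-1,\ d-5)$ | $f-3/2$ |
| one fresh and one half neighbor | $m$ | $(m-2,\ d-2)$ | $m-1$ |
| two half neighbors | $m$ | $(m-3,\ d+1)$ | $m-3$ |
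| line 4 | $m$ | $(m-2,\ d+2)$ | $m-1$ |

The first row uses $d_+^2-(d-5)_+^2\ge10d-25$ and $m+d=2f$. In the third row the decrease is at least $(6m-9)/4-(2m+1)/20$. In the last row $f=0$, so $d_+=0$ both before and after the step.

Thus each step costs at most $3$ more than the decrease of $\Phi$. There are at most $n$ steps, and $\Phi$ goes from $3n^2/10$ to $0$. This proves the following.

**Theorem 1** *FRESH-FIRST reconstructs the cycle with at most $3n^2/10+3n$ pair queries.*

## 3 2-vertex Model: the Lower Bound

We show that an algorithm can be forced to leave at most $(1/5+o(1))n^2$ pairs unasked. The adversary imitates the worst case of FRESH-FIRST, in which the first $t\approx n/5$ processed vertices have two fresh neighbors each. These vertices account for about $t^2$ unasked pairs, and the others for about $(n-t)^2/4$.

There are two difficulties. An arbitrary algorithm need not process vertices one at a time, so the adversary must postpone the choice of the $t$ special vertices. The algorithm may also deduce edges without asking them. We begin with the second difficulty.

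### 3.1 Runs and Heights

Call an algorithm *reduced* if it never asks a pair whose answer is the same for all Hamiltonian cycles consistent with the previous answers. Every algorithm becomes reduced when such queries are skipped. By induction, *every* sequence of answers given to a reduced algorithm is consistent with some Hamiltonian cycle. The adversary may therefore answer as it likes.

A *run* is a complete sequence of queries and answers of a reduced algorithm. We identify graphs with their edge sets. For a given run, let

- $U$ be the set of pairs answered yes,
- $G$ be the set of pairs never asked,
- $C$ be the output, and $E=C\setminus U\subseteq G$ the set of deduced edges.

Then $C$ is the only Hamiltonian cycle with $U\subseteq C\subseteq U\cup G$. The next lemma describes the structure that this uniqueness forces. It is proved in Appendix 1.

**Lemma 1** *Let $\eta>0$, and let $n$ be large in terms of $\eta$. For every run there is a function $q:V\to\mathbb R\setminus\{0\}$ such that $q(u)+q(v)\ge0$ for all $uv\in E$, and the set*

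$$X=\{uv\in G:\ q(u)+q(v)\ge0\}$$

*has at most $\eta n^2$ elements.*

For each run we fix one such $q$, and call $q(v)$ the *height* of $v$. We write $d_M(v)$ for the degree of $v$ in a graph $M$.

**Lemma 2** *Let $U\subseteq M\subseteq U\cup(G\setminus X)$. For real $x$, let $s(x)$ be the number of ordered pairs $(y,z)$ with $yz\in M\setminus U$ and $q(y)\le x<-q(z)$. Then*

$$\sum_{q(v)\ge-x}(2-d_M(v))\ \ge\ \sum_{q(v)\le x}(2-d_M(v))+s(x).$$

**Proof:** If $yz\in E$ and $q(y)\le x$, then $q(z)\ge-x$. Hence

$$\sum_{q(v)\ge-x}d_E(v)\ge\sum_{q(v)\le x}d_E(v).$$

Put $R=M\setminus U$. Every $yz\in R$ has $q(y)+q(z)<0$, so $q(z)\ge-x$ implies $q(y)\le x$. Hence

$$\sum_{q(v)\ge-x}d_R(v)=\sum_{q(v)\le x}d_R(v)-s(x).$$

Subtract the two relations and use $d_E-d_R=2-d_M$. □

### 3.2 A Hidden Sparse Graph

Fix a small $\varepsilon>0$. For the rest of Section 3, $n$ is large in terms of $\varepsilon$, and the constants in $O(\cdot)$ are absolute. A cycle is *short* if its length is at most $2/\varepsilon$.

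The adversary will say yes only on edges of a sparse random graph $\Gamma$. Its answers reveal little about $\Gamma$, so the unasked edges of $\Gamma$ remain a fair sample of all unasked pairs. The precise statement is proved in Appendix 2.

**Lemma 3** *There is $\eta\in(0,\varepsilon]$, depending only on $\varepsilon$, such that for every reduced algorithm some graph $\Gamma$ on $V$ has the following properties.*

*(a) At most $\varepsilon n$ edges of $\Gamma$ lie on short cycles.*

*(b) Every independent set of $\Gamma$ has at most $\varepsilon n$ vertices.*

*(c) In every run with $U\subseteq\Gamma$, the set $X$ of Lemma 1 satisfies $|X\cap\Gamma|\le\varepsilon n$.*

*(d) In every such run, and for all $Y,Z\subseteq V$, if no edge of $G\cap\Gamma$ joins $Y$ to $Z$, then at most $\varepsilon^2n^2$ edges of $G$ do.*

We write $N(I)$ for the set of neighbors of a vertex set $I$. We need the following theorem of Tutte [15] (see also [11, Chapter 6]). If $|N(I)|\ge|I|$ for every independent set $I$ of a graph, then the graph has a spanning subgraph whose components are single edges and odd cycles.

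**Lemma 4** *Consider a subgraph of $\Gamma$ with vertex set $F$, and let $A\subseteq F$. Suppose that in this subgraph $|N(I)|\ge|I|+|I\cap A|$ for every independent set $I$. Then one can choose edges of the subgraph so that the degrees are at most $2$ on $A$, at most $1$ on $F\setminus A$, and fall short of these values by at most $5\varepsilon n$ in total. An edge inside $A$ may be chosen twice.*

**Proof:** Replace each vertex of $A$ by two nonadjacent copies with the same neighbors. The new graph has at most $2n$ vertices and satisfies Tutte's condition. Among the resulting odd cycles, at most $\varepsilon n$ are not short. Each short one projects to an odd closed walk, which contains a short cycle of $\Gamma$. An edge of $\Gamma$ has at most four copies, so by Lemma 3(a) there are at most $4\varepsilon n$ short ones. Drop one vertex from each odd cycle, match the remaining vertices along it, and identify the copies again. □

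### 3.3 The Adversary

Put $t=\lfloor n/5\rfloor$ and $g_\tau(j)=j+\min(j,\tau)$. We will use the relation

$$g_\tau(i+j)-g_\tau(i)=g_{(\tau-i)_+}(j)\le g_\tau(j).\tag{1}$$

The adversary maintains a graph $\Gamma'$. It starts as $\Gamma$, and every pair answered no is deleted from it. A few *dummy* vertices, which lie outside $V$ and are never queried, will be added to it. From now on neighbors and independence refer to $\Gamma'$.

The vertices of $\Gamma'$ are partitioned into an ordered list of *blocks*, followed by either a *pool* or a *frozen set*.

- A **block** $(B,L,\tau)$ has a set $B$ of *rows*, a disjoint set $L$ of *columns*, and a *budget* $\tau$, with $1\le\tau\le|B|$ and $|L|=|B|+\tau$. It is *pure* if $\tau=|B|$. The *slack* of $I\subseteq B$ is $|N(I)\cap L|-g_\tau(|I|)$.
- The **pool** is a set $F$ with a budget $\tau\ge1$. The *slack* of an independent set $I\subseteq F$ is $|N(I)\cap F|-g_\tau(|I|)$.
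- The **frozen set** carries a fixed matching of $\Gamma'$.

By Hall's theorem, if all slacks in a block are nonnegative, then any $\tau$ of its rows can receive two columns each while the other rows receive one. This is how the choice of the special vertices is postponed.

Initially there are no blocks, and the pool is $V$ with budget $t$. There are two operations.

**Splitting a block.** Suppose that a nonempty proper subset $I$ of $B$ has slack $0$. Replace the block by $(I,\ N(I)\cap L,\ \min(|I|,\tau))$, followed by the remaining rows and columns with budget $\tau'=(\tau-|I|)_+$. If $\tau'>0$, this remainder is a block. If $\tau'=0$, choose a perfect matching between its rows and columns and move it to the frozen set.

**Splitting the pool.** Suppose that some nonempty independent set in $F$ has slack at most $0$. Choose one, $I$, with minimum slack $-\delta$. Append to the list a block with rows $I$ and budget $\min(|I|,\tau)$. Its columns are $N(I)\cap F$ and $\delta$ new dummy vertices, each joined to all of $I$. The rest of $F$ has budget $\tau'=(\tau-|I|)_+$. If $\tau'>0$, it is the new pool. If $\tau'=0$, it becomes the frozen set, with a matching given by Lemma 4 for $A=\emptyset$.

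```
ADVERSARY
1  split as long as possible
2  for each pair e asked by the algorithm
3      if e belongs to the frozen matching then answer yes
4      elseif e joins a column to its only neighbor among the rows
          of its block then answer yes and call that column settled
5      else answer no and delete e from Γ' if it is present
6      split as long as possible
```

Each split adds a block or enlarges the frozen set, so lines 1 and 6 terminate.

**Lemma 5** *The splits are well defined, and the following statements hold after lines 1 and 6.*

*(a) All slacks are nonnegative, and the budgets sum to $t$.*

*(b) Every neighbor of a row is a column of the same block or of an earlier block.*

*(c) All blocks are pure, except possibly the last one when there is no pool.*

*(d) A settled column lies in a pure block. Its yes edge is its only edge to the rows of that block.*

*(e) There are at most $6\varepsilon n$ dummy vertices.*

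**Proof:** We first consider the splits. Suppose that a block with nonnegative slacks is split at $I$. Subsets of $I$ keep their slack. For $J\subseteq B\setminus I$, the slack of $I\cup J$ is at least that of $I$. By (1), $J$ therefore has at least $g_{\tau'}(|J|)$ neighbors among the remaining columns. When $\tau'=0$, Hall's theorem supplies the required perfect matching.

Suppose that the pool is split at $I$. The dummy vertices make all slacks in the new block nonnegative. If $J$ is independent in the remainder, then $I\cup J$ is independent, and its slack is at least that of $I$. So $J$ again has at least $g_{\tau'}(|J|)$ neighbors in the remainder. Thus one pool split removes all negative slacks from the pool, and Lemma 4 applies when $\tau'=0$.

Both operations preserve the total budget and (b). For the pool split, note that by (b) no pool vertex is adjacent to a row. A pure block splits into two pure blocks. In any split, the first part is impure only if $\tau'=0$, in which case the remainder is frozen. This gives (c).

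Now consider a query. Before it, every nonempty proper set of rows of a block has positive slack, and deleting an edge lowers this slack by at most one. The slack of the full set of rows stays $0$ because of line 4. Any negative slack in the pool is removed by the next pool split. This proves (a).

If line 4 applied to a row $a$ of an impure block, then $B\setminus\{a\}$ would be nonempty and have at most $|B|-1+\tau=g_\tau(|B|-1)$ neighbors in $L$. The block would already have been split. So line 4 applies only in pure blocks. Later splits keep a settled column together with its unique row, which proves (d).

It remains to prove (e). Dummy vertices arise only in the first pool split of line 1, or in the first pool split after a deletion. In the former case $\delta\le2|I|\le2\varepsilon n$ by Lemma 3(b).

In the latter case, let $uv$ be the deleted edge. A nonempty subset of the pool that was independent before had positive slack and has lost at most one neighbor, so its slack is still nonnegative. Hence $\delta>0$ implies $u,v\in I$. The set $I\setminus\{u\}$ was independent before, so

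$$|N(I)\cap F|\ge g_\tau(|I|-1)\ge g_\tau(|I|)-2,$$

and $\delta\le2$.

Moreover, if $\delta>0$, then $u$ and $v$ lie in one component of the bipartite graph between $I$ and $N(I)\cap F$. Otherwise $I$ would be the union of two formerly independent sets with disjoint neighborhoods in $F$, and its slack would be nonnegative by (1). Therefore $uv$ lies on a cycle of $\Gamma$ of length less than $2|I|$. By Lemma 3(a), this happens at most $\varepsilon n$ times with $|I|\le1/\varepsilon$. The sets $I$ removed from the pool are disjoint, so it happens at most $\varepsilon n$ times with $|I|>1/\varepsilon$. This gives (e). □

### 3.4 Counting the Unasked Pairs

Run a reduced algorithm against ADVERSARY. Then $U\subseteq\Gamma$, so Lemma 3 applies. At the end of the run, the edges of $\Gamma'$ inside $V$ are exactly those of $U\cup(G\cap\Gamma)$.

We now choose the special vertices. In each block of budget $\tau$, take $\tau$ rows of greatest height. If a pool of budget $\tau$ remains, take $\tau$ of its vertices of greatest height; this is possible because $|F|\ge n-3(t-\tau)\ge\tau$. Call the chosen vertices *centers*. Let $A$ be the set of centers, so that $|A|=t$, and put $W=V\setminus A$ and $m=n-t$.

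**Lemma 6** *All centers in the pool have positive height. There is a graph $M$ with $U\subseteq M\subseteq U\cup(G\setminus X)$ and the following properties.*

*(a) Its degrees are at most $2$ on $A$ and at most $1$ on $W$, with total shortfall $O(\varepsilon n)$.*

*(b) Each of its edges joins a row and a column of one block, or lies inside the pool, or lies inside the frozen set. No edge lies inside $A$.*

**Proof:** In each block, Lemma 5(a) and Hall's theorem assign every column to an adjacent row, so that centers receive two columns and other rows receive one. By Lemma 5(d), the assignment uses all yes edges of the block. Discard the edges at dummy vertices and the edges in $X$. By Lemmas 5(e) and 3(c), only $O(\varepsilon n)$ edges are discarded over all blocks. Call the resulting graph $M_0$.

If there is a frozen set, add the edges of its matching that are not in $X$. This gives $M$.

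Suppose instead that there is a pool $F$ with budget $\tau$, and put $i=t-\tau$. All blocks are pure, so $|F|\ge n-3i$. The weight $2-d_{M_0}(v)$ equals $2$ on $F$, and its sum outside $F$ is at most $2i+O(\varepsilon n)$. Let $p$ be the number of pool vertices of positive height. Lemma 2, applied to $M_0$ with $x=0$, gives

$$2p+2i+O(\varepsilon n)\ge2(n-3i-p).$$

Hence $p\ge n/2-2i-O(\varepsilon n)\ge\tau+n/10-O(\varepsilon n)\ge\tau$, since $\varepsilon$ is small. So the pool centers have positive height.

Now apply Lemma 4 to $\Gamma'[F]$ and $A\cap F$, discard the chosen edges that lie in $X$, and add the others to $M_0$. No yes edge meets the pool, so every chosen edge between two pool centers lies in $X$ and is discarded. In particular no repeated edge remains. □

Let $s$ be the function of Lemma 2 for this $M$, and put

$$\Sigma=\sum_{u\in W}s(q(u)).$$

The algorithm may save queries at the centers by never asking some edges of $M$. The next lemma shows that it then pays at least as much inside $W$.

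**Lemma 7** *Up to additive errors $O(\varepsilon n^2)$, the number of edges of $G$ is*

*(a) zero inside $A$,*

*(b) at most $m^2/4-\Sigma/2$ inside $W$,*

*(c) at most $t^2+\Sigma/2$ between $A$ and $W$.*

**Proof:** (a) By Lemma 5(b), no edge of $G\cap\Gamma$ joins a center of a block to another center. Lemma 3(d) therefore bounds the number of such edges of $G$ by $\varepsilon^2n^2$. All edges of $G$ between pool centers lie in $X$, and $|X|\le\varepsilon n^2$.

(b) For $u\in W$, Lemma 2 with $x=q(u)$ and Lemma 6(a) give

$$|\{v\in W:q(u)+q(v)\ge0\}|\ \ge\ |\{v\in W:q(v)\le q(u)\}|+s(q(u))-O(\varepsilon n).$$

Summing over $u$, at least $m^2/2+\Sigma-O(\varepsilon n^2)$ of the $m^2$ ordered pairs in $W$ have nonnegative height sum. So at most $m^2/4-\Sigma/2+O(\varepsilon n^2)$ unordered pairs have negative height sum. These include all edges of $G\setminus X$ inside $W$.

(c) Number the blocks $1,2,\dots$ in order, and give the pool, if there is one, the next number. Define a rank $\rho$ on $V$ as follows.

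- A center, an unsettled column or a pool vertex has the number of its block or pool.
- A settled column of block $j$ has rank $j+\frac12$.
- A frozen vertex, or a row that is not a center, has rank $\infty$.

By Lemma 5(b)–(d), every edge $ay\in G\cap\Gamma$ with $a\in A$ and $y\in W$ satisfies $\rho(y)\le\rho(a)$.

We claim that only $O(\varepsilon n^2)$ edges $ay\in G$ violate this inequality. Sort the centers by rank, and cut the list into $O(1/\varepsilon)$ consecutive groups of size at most $\varepsilon n$. For each group $Y$, apply Lemma 3(d) to $Y$ and the set of vertices of $W$ whose rank exceeds all ranks in $Y$. This accounts for $O(\varepsilon n^2)$ edges. For a fixed $y$, the centers of smaller rank form an initial segment of the list, so at most $\varepsilon n$ of them have not been accounted for. The claim follows.

Let $W_0$ be the set of vertices of $W$ covered by $M$. For $y\in W_0$, let $y^*$ be its neighbor in $M$. Put $H=\{c\in W_0:c^*\in A\}$, so that $|H|\le2t$, and define

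$$\mathcal P=\{(c,y)\in H\times W_0:\ c^*y\in G\setminus X,\ \rho(y)\le\rho(c^*)\}.$$

By Lemma 6, $|W\setminus W_0|=O(\varepsilon n)$, and all but $O(\varepsilon n)$ centers equal $c^*$ for two vertices $c\in H$. Hence $G$ has at most $|\mathcal P|/2+O(\varepsilon n^2)$ edges between $A$ and $W$.

Order $W_0$ by increasing rank, then by decreasing $q(y^*)$, and in a remaining tie put the members of $H$ first. Call this linear order $\prec$. We check that $H$ is an initial segment. All members of $H$ have finite rank. A vertex of $W_0\setminus H$ of finite rank lies in the pool or in the impure block, so it has the largest finite rank. In that pool or block the centers were chosen to have the greatest heights, so the members of $H$ come first.

Consequently at most $|H|(|H|+1)/2\le2t^2+t$ pairs $(c,y)\in\mathcal P$ have $y\preceq c$.

Consider a pair $(c,y)\in\mathcal P$ with $c\prec y$. Then

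$$\rho(c)\le\rho(y)\le\rho(c^*)\le\rho(c),$$

so these ranks equal one integer. Thus neither $c$ nor $y$ is settled or frozen, and both $cc^*$ and $yy^*$ belong to $M\setminus U$. The order gives $q(y^*)\le q(c^*)$. Both $c^*c$ and $c^*y$ lie in $G\setminus X$, so both $q(c)$ and $q(y)$ are less than $-q(c^*)$. Write $\{c,y\}=\{u,z\}$ with $q(z)\le q(u)$. Then

$$q(z)\le q(u)<-q(c^*)\le-q(z^*).$$

So the ordered pair $(z,z^*)$ is counted by $s(q(u))$. The pair $(c,y)$ is recovered from $(u,z)$ by sorting according to $\prec$. Hence there are at most $\Sigma$ such pairs, and $|\mathcal P|\le2t^2+t+\Sigma$. □

When the three bounds are added, $\Sigma$ cancels:

$$|G|\le\frac{(n-t)^2}{4}+t^2+O(\varepsilon n^2)=\frac{n^2}{5}+O(\varepsilon n^2).$$

On the cycle $C$, the algorithm therefore asks $\binom n2-|G|\ge3n^2/10-O(\varepsilon n^2)$ pairs. Since $\varepsilon$ can be arbitrarily small, this matches Theorem 1.

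**Theorem 2** *The deterministic worst-case complexity of reconstructing a Hamiltonian cycle by pair queries is $Q_2(n)=(3/10+o(1))n^2$.*

## 4 k-vertex and Quantitative k-vertex Models

Fix $k\ge2$. Constants in $O(\cdot)$ may now depend on $k$. Put

$$a=\lfloor k/2\rfloor,\qquad b=\lceil k/2\rceil,\qquad\alpha=k(k-1),\qquad\beta=ab=\lfloor k^2/4\rfloor.$$

We prove the lower bounds in the quantitative model and the upper bound in the yes/no model, so that all of them hold in both.

As observed in [9], a query can be simulated by asking its at most $\alpha/2$ pairs. Theorem 2 therefore gives $Q_k(n)\ge(3/5-o(1))n^2/\alpha$.

For large $k$ it is better to count only the pairs that cross a suitable cut, since a query contains at most $\beta$ of those.

**Lemma 8** $Q_k(n)\ge(1/6-o(1))n^2/\beta$.

**Proof:** Fix $\eta>0$ and a matching $M$ with $\lfloor n/2\rfloor$ edges. Given a $k$-vertex algorithm, form the pair algorithm that first asks the edges of $M$ and then simulates it. Reduce this pair algorithm; for large $n$, no edge of $M$ is skipped. Answer yes on $M$ and no on all other pairs that are asked. Then $U=M$.

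List the vertices as $v_1,\dots,v_n$ by decreasing height. The weight $2-d_M(v)$ is $1$, except at no more than one vertex, where it is $2$. By Lemma 2 with $x=q(v_i)$, at least $n-i$ vertices $v$ satisfy $q(v_i)+q(v)\ge0$.

Put $p=\lfloor n/3\rfloor$ and $P=\{v_1,\dots,v_p\}$. The number of pairs between $P$ and $V\setminus P$ with nonnegative height sum is at least

$$\sum_{i=1}^p(n-i-p)=\frac{n^2}6-O(n).$$

All but $\eta n^2$ of them were asked. Apart from the edges of $M$, each asked pair lies in a query that the original algorithm makes on the cycle $C$. Each such query contains at most $\beta$ pairs between $P$ and $V\setminus P$. As $\eta$ is arbitrary, the lemma follows. □

For the upper bound we use the design of [9, Section 4]. It covers the pairs of any set $Y\subseteq V$, each exactly once, by at most $|Y|^2/\alpha+o(n^2)$ sets of size at most $k$. If these sets are queried, at most $n$ answers are positive. We *resolve* a positive query by asking all its pairs. Thus all cycle edges inside $Y$ can be found with $|Y|^2/\alpha+o(n^2)$ queries. Call this procedure COVER$(Y)$.

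The algorithm of [9] applies the design to all of $V$. We apply it to a subset $S$ only. Afterwards, only the ends of the paths found in $S$ need further tests, and these ends are gradually used up.

```
THREE-STAGES(n, k)
1  partition V into S and T, where |T| = r = ⌊βn/(α+β)⌋
2  COVER(S)
3  while at least 2a vertices of T are unprocessed
4      ask all pairs among 2a unprocessed vertices, and choose
         a set I of a of them that contains no cycle edge
5      let S' be the set of vertices of S with fewer than two known edges
6      partition S' into at most |S'|/b + 2 groups of size at most b,
         none of which contains a cycle edge
7      query I ∪ J for every group J, and resolve the positive queries
8      mark the vertices of I as processed
9  ask all pairs that meet an unprocessed vertex of T
10 let T' be the set of vertices of T with fewer than two neighbors in S
11 COVER(T')
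```

A proper subset of $V$ induces a union of paths in the cycle, and so splits into two sets containing no cycle edge. This makes lines 4 and 6 possible, since the relevant edges are known in both cases. After line 9, all edges meeting $S$ are known. Every other edge lies inside $T'$, so the algorithm is correct.

Every positive query in line 7 contains a new edge between $T$ and $S$. Hence the resolutions in line 7, together with lines 4 and 9, cost $O(n)$ queries.

To count the other queries of line 7, put $x=|T'|$. Suppose that $j$ vertices of $T$ are unprocessed. Each vertex of $S'$ has a cycle neighbor among them, and at most $r-x$ of them have two neighbors in $S$. Therefore

$$|S'|\le j+\min(j,\ r-x)=2j-(j-r+x)_+ .$$

Summing $|S'|/b+2$ over $j=r,\ r-a,\ r-2a,\dots$ gives at most $(r^2-x^2/2)/\beta+O(n)$. The whole algorithm thus makes at most

$$\frac{(n-r)^2}{\alpha}+\frac{r^2-x^2/2}{\beta}+\frac{x^2}{\alpha}+o(n^2)$$

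queries. Since $\alpha\ge2\beta$, the terms in $x$ have a nonpositive sum. By the choice of $r$, the rest equals $n^2/(\alpha+\beta)+o(n^2)$. We have proved the following.

**Theorem 3** *For every fixed $k\ge2$, the deterministic worst-case complexity in both the $k$-vertex model and the quantitative $k$-vertex model satisfies*

$$\max\Big\{\frac{3}{5k(k-1)},\ \frac1{6\lfloor k^2/4\rfloor}\Big\}-o(1)\ \le\ \frac{Q_k(n)}{n^2}\ \le\ \frac1{k(k-1)+\lfloor k^2/4\rfloor}+o(1).$$

## 5 Practical Aspects and Open Questions

Since $4\beta>\alpha$, THREE-STAGES asymptotically saves more than one fifth of the queries of [9], for every fixed $k$. It needs no design beyond the one constructed there. The price is adaptivity, because its middle stage has a linear number of rounds.

For $k\ge3$ the exact constant is not determined here. With $\lambda=\beta/\alpha$, the ratio of the two bounds in Theorem 3 is $\min(5/3,\,6\lambda)/(1+\lambda)$. This is at most $30/23$ for every $k$, and it tends to $6/5$ as $k\to\infty$. Our lower bounds are asymptotic and concern deterministic algorithms. Randomized algorithms and erroneous answers are not treated.

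## References

[1] M. Aigner. *Combinatorial Search.* John Wiley & Sons, 1988.

[2] N. Alon, R. Beigel, S. Kasif, S. Rudich, and B. Sudakov. Learning a hidden matching. *SIAM J. Comput.*, 33:487–501, 2004.

[3] D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *J. Comput. System Sci.*, 74:546–556, 2008.

[4] M. A. Bender and D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 20:184–205, 2002.

[5] J. A. Bondy and B. Jackson. Vertices of small degree in uniquely Hamiltonian graphs. *J. Combin. Theory Ser. B*, 74:265–275, 1998.

[6] M. Bouvel, V. Grebinski, and G. Kucherov. Combinatorial search on graphs motivated by bioinformatics applications: a brief survey. In *Graph-Theoretic Concepts in Computer Science (WG 2005)*, pages 16–27, 2005.

[7] H. Chang, H.-B. Chen, H.-L. Fu, and C.-H. Shi. Reconstruction of hidden graphs and threshold group testing. *J. Comb. Optim.*, 22:270–281, 2011.

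[8] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2:183–190, 1964.

[9] V. Grebinski and G. Kucherov. Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping. *Discrete Appl. Math.*, 88:147–165, 1998.

[10] P. R. Halmos and H. E. Vaughan. The marriage problem. *Amer. J. Math.*, 72:214–215, 1950.

[11] L. Lovász and M. D. Plummer. *Matching Theory.* North-Holland, 1986.

[12] N. S. Mande, S. Sanyal, and V. Zamaraev. Complexity of learning matchings and half graphs via edge queries. arXiv:2507.03151, 2025.

[13] J. Sheehan. Graphs with exactly one Hamiltonian circuit. *J. Graph Theory*, 1:37–43, 1977.

[14] A. Sorokin, A. Lapidus, V. Capuano, N. Galleron, P. Pujic, and S. D. Ehrlich. A new approach using multiplex long accurate PCR and yeast artificial chromosomes for bacterial chromosome mapping and sequencing. *Genome Research*, 6:448–453, 1996.

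[15] W. T. Tutte. The 1-factors of oriented graphs. *Proc. Amer. Math. Soc.*, 4:922–931, 1953.

## Appendix 1

We prove Lemma 1. Three ideas in the lower bound come from earlier work. Splitting at a set of slack zero, in Section 3.3, is the device of Halmos and Vaughan's proof of Hall's theorem [10]. Lemma 9 below is a weak analogue, for cycles with prescribed edges, of the theorem of Bondy and Jackson that a uniquely Hamiltonian graph has a vertex of small degree [5]. Its sampling step is the one used for testing acyclicity in [4].

We also use the following theorem of Erdős [8]. Given integers $\ell,r$ and a real $c>0$, if a finite set $\Omega$ is large enough, then every subset of $\Omega^\ell$ with at least $c|\Omega|^\ell$ elements contains a product $\Omega_1\times\dots\times\Omega_\ell$ with all $|\Omega_j|=r$.

**Lemma 9** *Let $0<\eta<1$, and let $n$ be large in terms of $\eta$. In every run, each nonempty set $E'\subseteq E$ has an endpoint with at most $\eta n$ neighbors in $G$ among the endpoints of $E'$.*

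**Proof:** Suppose not. Let $\Omega$ be the set of both orientations of all edges of $E'$, so that $\eta n<|\Omega|\le2n$. We call $u$ the *tail* and $v$ the *head* of $(u,v)$. Draw an arc from $(u,v)$ to $(u',v')$ whenever $vu'\in G$. Every element of $\Omega$ has at least $\eta|\Omega|/2$ out-neighbors.

Choose $h$ with $h(1-\eta/2)^{h-1}\le1/2$, and sample $h$ elements of $\Omega$ independently and uniformly. With probability at least $1/2$, each of them has an out-neighbor in another position of the sample. In that event some sequence of at least two distinct positions forms a closed walk. There are at most $h^{h+1}$ such sequences. So for some $\ell$ with $2\le\ell\le h$, at least a fraction $1/(2h^{h+1})$ of the tuples in $\Omega^\ell$ are closed walks.

Erdős's theorem now gives sets $\Omega_1,\dots,\Omega_\ell$ of size $2h(2h+1)$ such that every head in $\Omega_j$ is joined in $G$ to every tail in $\Omega_{j+1}$. Indices are taken modulo $\ell$.

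In each $\Omega_j$ keep $h(2h+1)$ elements that point in the same direction along $C$. Walk once around $C$. As soon as the current stretch contains $2\ell$ edges of some $\Omega_j$ that has no stretch yet, assign the stretch to that set, skip one edge, and begin a new stretch. Each assignment uses up at most $2\ell+1$ edges of every waiting set. So all the sets receive stretches, and the stretches are vertex-disjoint.

From the $2\ell$ edges of $\Omega_j$ in its stretch, select every second one. Let $P_j$ be the part of the stretch from the tail of the first selected edge to the head of the last, read in their common direction. Deleting the $\ell$ selected edges cuts $P_j$ into its two end vertices and $\ell-1$ *inner pieces*. Each inner piece has a tail from $\Omega_j$ at one end and a head from $\Omega_j$ at the other.

For each $j$ we build a new path between the ends of $P_j$. Start at its last vertex, which is a head. For $i=j+1,\dots,j+\ell-1$, enter an inner piece of $P_i$ at its tail end and leave it at its head end. Finish at the first vertex of $P_j$, which is a tail. All connecting edges lie in $G$. Each $P_i$ is visited by $\ell-1$ new paths, so every inner piece can be used exactly once.

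Replacing each $P_j$ by its new path gives a Hamiltonian cycle that avoids the selected edges. It contains $U$ and is contained in $U\cup G$. This contradicts the uniqueness of $C$. □

**Proof of Lemma 1:** We may assume $\eta<1$. Start with $E'=E$. At step $i=1,2,\dots$, choose an endpoint $v_i$ by Lemma 9 and delete its edges from $E'$. Stop when $E'$ is empty. Define the heights as follows.

- Put $q(v_i)=n+1-i$.
- If $u$ is never chosen and its last edge in $E'$ is deleted at step $i$, put $q(u)=-(n+1-i)$.
- If $u$ meets no edge of $E$, put $q(u)=-(n+1)$.

If the edge $v_iu$ is deleted at step $i$, then $q(u)\ge-q(v_i)$. This proves the first assertion.

In any pair with nonnegative height sum, the higher vertex is some $v_i$, and the other vertex $u$ satisfies $|q(u)|\le q(v_i)$. So $u$ was still an endpoint of $E'$ at the start of step $i$. By the choice of $v_i$, at most $\eta n$ such pairs lie in $G$ for each $i$. Hence $|X|\le\eta n^2$. □

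## Appendix 2

**Proof of Lemma 3:** We choose a large integer $D$ in terms of $\varepsilon$, and then a small $\eta\le\varepsilon$ in terms of $D$ and $\varepsilon$. Let $\Gamma$ contain each pair independently with probability $D/n$. We show that each property holds with probability tending to $1$, uniformly over all reduced algorithms.

The expected number of short cycles is bounded independently of $n$, which gives (a). The probability that (b) fails is at most $2^n\exp(-D\varepsilon^2n/3)$, which tends to $0$ for large $D$. Also $|\Gamma|\le Dn$ with probability tending to $1$.

For (c) and (d), consider the binary strings $\sigma$ of length $Dn$ with at most $n$ ones. There are at most $(eD)^n$ of them. Each $\sigma$ defines a run as follows. A pair outside $\Gamma$ is answered no. A pair in $\Gamma$ is answered by the next bit of $\sigma$, or no if $\sigma$ is exhausted. Every run has $|U|\le n$. So if $|\Gamma|\le Dn$, every run with $U\subseteq\Gamma$ arises from some $\sigma$.

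Fix $\sigma$, and expose whether a pair belongs to $\Gamma$ only when it is asked. The exposed information determines the run, and hence $G$, $q$ and $X$. Conditionally on it, the pairs of $G$ still belong to $\Gamma$ independently with probability $D/n$.

If more than $\varepsilon^2n^2$ edges of $G$ join $Y$ to $Z$, then they all miss $\Gamma$ with probability at most $\exp(-\varepsilon^2Dn)$. A union bound over $\sigma$, $Y$ and $Z$ gives

$$(eD)^n\,4^n\exp(-\varepsilon^2Dn),$$

which tends to $0$ for large $D$. This proves (d).

Finally, $|X\cap\Gamma|$ is conditionally binomial with mean at most $\eta Dn$. For small $\eta$, it exceeds $\varepsilon n$ with probability at most $(e\eta D/\varepsilon)^{\varepsilon n}$. A union bound over $\sigma$ gives

$$(eD)^n\,(e\eta D/\varepsilon)^{\varepsilon n},$$

which tends to $0$ when $\eta$ is small enough. This proves (c). □
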